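# The Cost of Adaptive Deletions in Graph-based Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph indexes for nearest neighbor search often handle a deletion by removing the point and patching the graph. Mishra, Naamad, Wagner and Zhang give a patching rule that does well in experiments on recall, query speed, deletion time and space. We show that no rule, local or global, achieves all four in the worst case.

We construct $n$ points in $\mathbb R^n$ such that every subset of at least $n/10$ points has a linear-size graph on which greedy search finds each of its points in $O(\log n)$ steps. Now suppose an index keeps no tombstones, has $O(n)$ edges, and lets beam search find 10% of its points within $h$ hops and $n/1000$ distance evaluations. For $h\le cn/\log^3n$, an adversary who sees the index can force $\Omega(n/(h\log^3 n))$ edge changes per deletion. For $h$ between $C\log n$ and $c\sqrt n$, we match this bound on the same dataset up to logarithmic factors.

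We also treat arbitrary search procedures that access the query only through its distances to undeleted points. With polylogarithmically many evaluations per query and index bits per point, adaptive deletions cost $n/\mathrm{polylog}\,n$ each, already in polylogarithmic dimension.

## 1 Introduction

We consider *nearest neighbor search under deletions*. A set $P$ of $n$ points is stored in an index, points are removed over time, and a query asks for the closest remaining point. Graph indexes such as HNSW [MY20] answer a query by walking along edges toward it. Each stored point therefore serves both as a possible answer and as a signpost for other queries, which makes it difficult to remove.

One remedy is to leave the deleted point in the graph as a *tombstone*, so that its vector stays in memory. Another is to remove it and add edges that make up for the loss [SSKS21, XZT+22]. Mishra, Naamad, Wagner and Zhang [MNWZ25] derive such a rule, SPatch, from the star-mesh transform. They compare deletion methods on recall, query speed, deletion time and space, and SPatch is the one method in their comparison that does well on all four. Their theorems concern a single deletion and do not bound the recall after many. We ask whether this rule, or any improvement of it, can guarantee all four properties.

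The question needs care, because deletions may leave a dataset that has no good graph at all. We therefore use datasets on which a rebuild always gives an excellent index, and we measure the cost of *maintaining* one.

**Our results.** Throughout, the queries are the stored points themselves, as in the study of navigable graphs [DGM+24]. Any approximate nearest neighbor guarantee must answer these queries exactly. Deletions are adaptive: the adversary may look at the index before choosing the next batch.

- **A lower bound for every repair rule (Theorem 4.2).** Consider beam search of any width on a single-layer graph with $O(n)$ edges and no tombstones. On a dataset in $\mathbb R^n$, keeping 10% recall within $n/1000$ evaluations requires
$$(\text{hops per query})\times(\text{edge changes per deletion})=\Omega(n/\log^3n),$$
for hop budgets up to $cn/\log^3n$. The rule may know the whole dataset, choose the initial graph, and change edges anywhere. The bound is amortized over $n/2$ deletions and extends to tombstones that must be purged within a deadline.
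- **A matching construction (Theorem 4.5).** On the same dataset, the product $O(n\log n)$ is attained with 99% recall for every hop budget from $C\log n$ to $c\sqrt n$. The best balance is therefore $\widetilde\Theta(\sqrt n)$ for both operations.
- **Arbitrary search in low dimension (Theorem 5.1).** Suppose a search accesses the query only through $Q$ distances to undeleted points. Then deletions cost about $n/Q^2$, for $Q$ up to about $\sqrt n$, if the index has near-linear size and the dimension is a sufficiently large polynomial in $Q$ and $\log n$. This covers hierarchical graphs without tombstones and the softmax walk of [MNWZ25].

**Table 1.** The tradeoff on the dataset of Theorem 4.2, for indexes with $O(n)$ edges and parameters in the ranges of the theorems.

| Method | Recall | Hops | Edge changes per deletion | Tombstone lifetime |
|---|---|---|---|---|
| Periodic rebuild (Theorem 4.1) | 100% | $O(\log n)$ | $O(n/(\sigma+1))$ | $\sigma$ |
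| Coalescing router (Theorem 4.5) | 99% | $h$ | $O(n\log n/h)$ | $0$ |
| Every method (Theorem 4.2) | 10% | $h$ | $\Omega(n/((h+\sigma)\log^3n))$ | $\sigma$ |

These worst-case bounds do not conflict with the experiments of [MNWZ25], whose HNSW implementation also keeps permanent tombstones in the upper layers.

## 2 Related Work

**Deletion in graph indexes.** Besides the rules above, recent work studies in-place repair with spanning trees [WJC+26] and the scheduling of repairs [MK26]. In doubling metrics, navigating nets support efficient deletion when the spread is moderate [KL04]. In metric trees, removing a routing point can require rebuilding its subtree [NR08]. We are not aware of an earlier unconditional tradeoff between repair and search that holds for every repair rule.

**Static lower bounds.** Indyk and Xu [IX23] give hard instances for popular graph constructions. Diwan et al. [DGM+24] show that navigability can require average degree close to $\sqrt n$. Daliri et al. [DDD+26] rule out sublinear worst-case query time for standard graph-based search, and show that auxiliary points restore it. Krauthgamer and Lee [KL05] study the model in which only distances are accessible. These bounds concern a fixed dataset. In our instances, the same queries are answered in $O(\log n)$ steps by a sparse graph at every moment, and the whole cost comes from the deletions.

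**Decision trees and noise.** Our proof views the search as a decision tree. Such a tree has an influential variable [OSSS05], and it is sensitive to noise if each variable is rarely read [SS10]. Lemma 4.4 is a statement of this kind for trees that read their variables in a fixed order. It uses noise proportional to the reading probabilities and has an exponential tail, and we need both features. Our upper bound adapts the coalescing paths of Benjamini, Schramm and Wilson [BSW05]. The counting steps are in the spirit of incompressibility arguments [GT00]. Lemma A.3 is an elementary comparison between Gram and Gaussian matrices on a sparse set of entries, a subject studied in [BBH21].

## 3 Preliminaries

Throughout, $n$ is sufficiently large, and $c$ and $C$ denote sufficiently small and large positive absolute constants. Points are labeled by $[n]$. A point is *live* if it has not been deleted.

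**Graph indexes.** An *index* is a directed graph on stored points together with a start vertex $o$, whose out-neighbors are the entry points. *Expanding* a vertex means evaluating the distance from the query to each of its out-neighbors, which are then *discovered*. *Best-first search* expands $o$, and then repeatedly expands the closest discovered point that has not been expanded. Each expansion of a point is a *hop*.

Beam search of any width [MNWZ25, Algorithm 2] is best-first search with an early stopping rule (see also [ADG+25]). Indeed, a point rejected from the beam remains worse than the whole beam, so the search stops before expanding that point or a worse one. Greedy search is the case of width one.

An index *finds $t$ in $h$ hops* if best-first search for the query $t$ discovers it by the time it has made $h$ hops, with at most $n/1000$ points discovered at the end of that expansion.

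**Deletions.** A deletion procedure chooses an initial index and modifies it after each deletion. It is charged only for the edges it inserts or removes, which is a lower bound on its running time. It has *delay $\sigma$* if each deleted point is gone from the index once $\sigma$ further deletions have been processed. Patching rules have delay $0$.

**Two datasets.** Let
$$a=\lceil100\ln n\rceil,\qquad \beta=40a,\qquad M=\lceil n/\beta\rceil,\qquad L=\lceil400\ln n\rceil,\qquad \tau=\sqrt{6\ln n}.$$
Divide $[n]$ into $M$ consecutive *blocks* of size $\beta$, the last possibly smaller. Each dataset is described by a level function $\operatorname{lev}$ and a symmetric random matrix $Z$.

- **The dataset $P_{\rm hi}\subset\mathbb R^n$.** The level of a point is the number of its block. The entries $Z_{xy}$ with $x\le y$ are independent standard Gaussians. The points are unit vectors with
$$\langle x,y\rangle=n^{-4}\bigl(n\operatorname{lev}(x)+n\operatorname{lev}(y)+Z_{xy}\bigr)\qquad(x\neq y).$$
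- **The dataset $P_{\rm lo}\subset\mathbb R^d$, for $d\ge C\log^7n$.** Consecutive groups of $\lceil M/L\rceil$ blocks form levels $1,2,\dots$. Point $x$ is $r_xu_x$, where $r_x^2=2-\operatorname{lev}(x)/L$ and the $u_x$ are independent uniform unit vectors. We put $Z_{xy}=\sqrt d\,\langle u_x,u_y\rangle$.

Let $\mathcal G$ be the event that $|Z_{xy}|\le\tau$ for all $x\ne y$. In both cases $\Pr[|Z_{xy}|>\tau]\le2e^{-\tau^2/2}$, so $\Pr[\mathcal G]\ge1-1/n$. On $\mathcal G$, the Gram matrix of $P_{\rm hi}$ is diagonally dominant, so these vectors exist. In $P_{\rm lo}$ we have
$$\|t-x\|^2=r_t^2+r_x^2-2r_tr_xZ_{tx}/\sqrt d, \tag{1}$$
and on $\mathcal G$ the last term is smaller than $1/(2L)$ in absolute value. Hence on $\mathcal G$ both datasets have the following property:

$$\text{among points other than } t,\ \text{a larger } (\operatorname{lev}(x),Z_{tx}) \text{ in lexicographic order means closer to } t. \tag{2}$$

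## 4 The Tradeoff between Repair and Search

We first record that a good index always exists.

**Theorem 4.1.** *With probability $1-o(1)$, each of the two datasets has the following property. Every subset $S$ with $|S|\ge n/10$ has an index with at most $2|S|$ edges on which greedy search finds every point of $S$ using $O(\log n)$ distance evaluations.*

The proof is in Appendix C. The index is a binary tree in which the two children of a node lie on a common, closer level, so that the query chooses between them according to $Z$. Rebuilding this tree after every $\sigma+1$ deletions gives the first row of Table 1.

Our main result shows that maintaining a good index is expensive.

**Theorem 4.2.** *With probability $1-o(1)$, the dataset $P_{\rm hi}$ has the following property for all integers $D,h\ge1$ and $\sigma\ge0$ with $D^2(h+\sigma)\le cn/\log^3n$. There is an adaptive adversary, making at most $n/2$ deletions, against which every deletion procedure with delay $\sigma$ and at most $Dn$ edges does one of the following:*

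1. *it produces an index that finds fewer than 10% of the live points in $h$ hops; or*
2. *it makes at least $\dfrac{c\,n^2}{D(h+\sigma)\log^3n}$ edge changes.*

The conclusion holds for every outcome of the procedure's random choices. For a deterministic procedure, the hard deletion sequence can be fixed in advance.

**Corollary 4.3.** *Let $P_{\rm hi}$ be as in Theorem 4.2. Suppose a procedure with delay $0$ keeps at most $Dn$ edges and makes at most $Un$ edge changes during any $n/2$ deletions. It can be driven to an index on which, for 90% of the live points, beam search of any width either fails or makes $\Omega\bigl(n/(D(D+U)\log^3n)\bigr)$ distance evaluations.*

To see this, apply Theorem 4.2 with $h$ a small constant multiple of the stated bound. A search with at most $h$ evaluations makes at most $h$ hops.

For example, suppose in-degrees and out-degrees are at most $D$. A rule that only changes edges at the neighbors of the deleted point then has $U=O(D^2)$. This includes every way of sparsifying the star-mesh clique. If $D$ is polylogarithmic, the search degrades to within a polylogarithmic factor of a linear scan.

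**Which points to delete.** One could delete every point that a noticeable fraction of the queries visits. That strategy is used in Section 5 and gives batches of roughly $h^2$ points. To obtain the tight bound, we instead delete each block with probability proportional to how often it is visited. The following lemma shows that this is enough.

Let $z=(z_1,\dots,z_M)$ have independent coordinates. Call $f(z)\in[0,1]$ *ordered*, with indicators $I_1,\dots,I_M\in\{0,1\}$, if the following hold:

- $I_b$ is a function of $z_1,\dots,z_{b-1}$;
- whenever $I_b(z)=0$, changing $z_b$ does not change $f(z)$.

For $F\subseteq[M]$, let $f^F(z)$ be the average of $f$ when the coordinates in $F$ are resampled.

**Lemma 4.4.** *Let $f$ be ordered, let $\delta_b=\mathbb E I_b$, and let $\theta>0$. Let $F$ contain each $b$ with probability $\min\{1,20\theta\delta_b\}$, independently of $z$ and of the other choices. Then*
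$$\mathbb E_{z,F}\exp\bigl(\theta f^F(z)\bigr)\le\exp(2\theta\,\mathbb Ef).$$

The proof of Theorem 4.2, in Appendix B, has three steps.

1. The outcome of best-first search on $P_{\rm hi}$ is an ordered function of the query's row of $Z$, even though the search may backtrack.
2. The exponential tail in Lemma 4.4 allows a union bound over all sparse graphs. Every index therefore has $O(Dh\log n)$ blocks such that resampling the distances to them destroys its recall. The adversary deletes these blocks.
3. Later indexes cannot use the deleted distances. Each successive index must therefore encode $\Omega(n)$ new bits about $Z$, which takes $\Omega(n/\log n)$ edge changes.

**A matching construction.** A longer search allows cheaper deletions, at essentially the rate that Theorem 4.2 permits.

**Theorem 4.5.** *With probability $1-o(1)$, the dataset $P_{\rm hi}$ has the following property for all $h$ with $C\log n\le h\le c\sqrt n$. There is a deletion procedure with delay $0$ and at most $2n$ edges that makes $O(n^2\log n/h)$ edge changes during any sequence of at most $9n/10$ deletions. At all times, greedy search finds 99% of the live points using at most $h$ distance evaluations.*

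The proof is in Appendix C. The top of the tree is replaced by a layered graph of width $w=\Theta(h/\log h)$, which we call the *router*. For a fixed query, walks from different entry points usually merge before leaving the router. The procedure can thus avoid a small constant times $w$ deleted points just by changing its entry points, after which it rebuilds.

## 5 Arbitrary Search in Low Dimension

We now drop the assumption that the index is a graph. The index is a string of $Bn$ bits. A *search algorithm* may read the whole index and the list of live labels, and may use randomness. Its only other input is at most $Q$ adaptively chosen distances from the query to live points. It *finds* $t$ if it evaluates the distance to $t$. An algorithm that outputs $t$ can do so with one extra evaluation.

The search algorithm is fixed before the dataset is drawn. The deletion procedure is unrestricted and is charged for each bit of the index that it flips.

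**Theorem 5.1.** *Let $B\ge\ln n$ and $Q\ge1$ be integers with $B^2Q^2\log n\le cn$, and let $d\ge C(BQ)^4\log^3n$. There is an adversary that makes at most $n/2$ deletions on $P_{\rm lo}\subset\mathbb R^d$, in rounds. In each round it queries every live point and then deletes the most frequently evaluated points. For every search algorithm and deletion procedure, with probability $1-o(1)$, either some round finds fewer than 10% of the live points, or the procedure flips at least*
$$\frac{c\,n^2}{BQ^2\log^2n}$$
*bits.*

The proof is in Appendix C. If $B$ and $Q$ are polylogarithmic, then $d$ can be polylogarithmic, and the average deletion costs $n/\mathrm{polylog}\,n$. By Theorem 4.1, this is within a polylogarithmic factor of rewriting the entire index after every deletion.

## 6 Conclusion

On $P_{\rm hi}$, sparse graph indexes without tombstones have a tradeoff between repair and search that is tight up to logarithmic factors for hop budgets from $C\log n$ to $c\sqrt n$. Any worst-case guarantee of cheap patching must therefore use more than the existence of good graphs. It could restrict the geometry or the deletion order, or it could retain deleted points.

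Three questions remain open. We do not know whether $Q^2$ can be replaced by $Q$ in Theorem 5.1. We do not treat randomized procedures facing a deletion order fixed in advance. We also do not treat indexes that keep a bounded number of tombstones indefinitely.

## References

- [ADG+25] Y. Al-Jazzazi, H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Distance adaptive beam search for provably accurate graph-based nearest neighbor search. 2025.
- [BBH21] M. Brennan, G. Bresler, B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. 2021.
- [BSW05] I. Benjamini, O. Schramm, D. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC 2005.
- [DDD+26] M. Daliri et al. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133.
- [DGM+24] H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. NeurIPS 2024.
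- [Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.
- [GT00] R. Gennaro, L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. FOCS 2000.
- [IX23] P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. NeurIPS 2023.
- [KL04] R. Krauthgamer, J. Lee. Navigating nets: simple algorithms for proximity search. SODA 2004.
- [KL05] R. Krauthgamer, J. Lee. The black-box complexity of nearest-neighbor search. Theoret. Comput. Sci., 2005.
- [MK26] M. Mandarapu, S. Kunkunuru. When to repair a graph ANN index. arXiv:2607.00728.
- [MNWZ25] N. Mishra, Y. Naamad, T. Wagner, L. Zhang. Graph-based nearest neighbors with dynamic updates via random walks. arXiv:2512.18060.
- [MY20] Y. Malkov, D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. IEEE TPAMI, 2020.
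- [NR08] G. Navarro, N. Reyes. Dynamic spatial approximation trees. ACM J. Exp. Algorithmics, 2008.
- [OSSS05] R. O'Donnell, M. Saks, O. Schramm, R. Servedio. Every decision tree has an influential variable. FOCS 2005.
- [SS10] O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. Ann. of Math., 2010.
- [SSKS21] A. Singh, S. J. Subramanya, R. Krishnaswamy, H. V. Simhadri. FreshDiskANN: a fast and accurate graph-based ANN index for streaming similarity search. 2021.
- [WJC+26] Z. Wu et al. MERIT: efficient in-place deletion for dynamic graph-based approximate nearest neighbor indexes. arXiv:2607.29173.
- [XZT+22] Z. Xu, W. Zhao, S. Tan, Z. Zhou, P. Li. Proximity graph maintenance for fast online nearest neighbor search. 2022.

# Appendix

**Roadmap.** Appendix A collects probabilistic tools. Appendix B proves Lemma 4.4 and Theorem 4.2. Appendix C proves Theorems 4.1, 4.5 and 5.1.

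## A More Preliminaries

### A.1 Notation

We set $\eta=1/1000$ and write $Z_t$ for row $t$ of $Z$. The *independent model* is the distribution of $Z$ in $P_{\rm hi}$. A graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbors.

### A.2 Useful Inequalities

**Lemma A.1 (Hoeffding).** *A sum of $m$ independent $[0,1]$-valued variables exceeds its mean by at least $s$ with probability at most $e^{-2s^2/m}$. The same holds for the lower tail.*

**Lemma A.2 ([Fin92]).** *Let $W_1,\dots,W_n\ge0$ be functions of a family of independent variables, each of which is an argument of at most two of the functions. Then*
$$\mathbb E\prod_tW_t^{1/2}\le\prod_t(\mathbb EW_t)^{1/2}.$$

In the independent model, this applies whenever $W_t$ is a function of $Z_t$ and of its own independent randomness.

**Lemma A.3.** *Let $H$ be a $k$-degenerate graph on $v$ of the labels, and let $d\ge Ck^4\log^3n$. If an event $\mathcal E$ is determined by $(Z_{xy})_{xy\in H}$, then*
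$$\Pr_{P_{\rm lo}}[\mathcal E\cap\mathcal G]\le2^v\Pr_{\rm independent}[\mathcal E].$$

*Proof.* Fix a degeneracy order and a vertex $x$ with $j\le k$ earlier neighbors. Condition on the earlier unit vectors, and assume that they satisfy the inequalities in $\mathcal G$. The Gram matrix $A$ of the $j$ neighbors then satisfies $\|A-I\|\le\zeta:=k\tau/\sqrt d$. The vector $z$ of the $j$ entries $Z_{xy}$ has density
$$\frac{\Gamma(d/2)}{\Gamma((d-j)/2)(\pi d)^{j/2}}\;(\det A)^{-1/2}\Bigl(1-\frac{z^\top A^{-1}z}{d}\Bigr)_+^{(d-j-2)/2}.$$

The first factor is at most $(2\pi)^{-j/2}$, since $\Gamma(s+1/2)\le\sqrt s\,\Gamma(s)$. The second is at most $e^{k\zeta}$. For $z\in[-\tau,\tau]^j$, the third is at most
$$\exp\Bigl(-\frac{\|z\|^2}2+\Bigl(\zeta+\frac{k+2}d\Bigr)\frac{k\tau^2}2\Bigr).$$
By the assumption on $d$, the density on this cube is at most twice the standard Gaussian density. Integrating out the vertices from last to first proves the lemma. ∎

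## B Ordered Functions and the Lower Bound

### B.1 Proof of Lemma 4.4

Let $y$ be an independent copy of $z$, and let $\varphi(u)=u+u^2$. Define $u_{M+1}=f$ and, for $b=M,\dots,1$,
$$u_b(y_{<b})=\begin{cases}\mathbb E_{y_b}u_{b+1}(y_{<b},y_b)&\text{if } b\in F,\\ u_{b+1}(y_{<b},z_b)&\text{if } b\notin F.\end{cases}$$
Put $\Psi_b=\mathbb E_y\varphi(u_b(y_{<b}))$. Then $\Psi_{M+1}\le2\mathbb Ef$ and $\Psi_1\ge u_1=f^F(z)$. It suffices to show that $e^{\theta\Psi_b}$ is a supermartingale as $b$ decreases.

Condition on $z_{>b}$ and on $F\cap\{b+1,\dots,M\}$. This fixes the function $u=u_{b+1}$. Write $s=y_{<b}$. Because $f$ is ordered, $u(s,\cdot)$ is constant whenever $I_b(s)=0$. Therefore
$$V:=\mathbb E_s\operatorname{Var}_{y_b}u(s,y_b)\le\delta_b.$$

If $b\in F$, then $\Psi_b-\Psi_{b+1}=-V$. If $b\notin F$, the increment is
$$\xi=\mathbb E_s\Bigl[I_b(s)\bigl(\varphi(u(s,z_b))-\mathbb E_{y_b}\varphi(u(s,y_b))\bigr)\Bigr].$$
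We have $\mathbb E_{z_b}\xi=0$ and $|\xi|\le2\delta_b$. Since $\varphi$ is 3-Lipschitz on $[0,1]$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{z_b}\xi^2\le\delta_b\,\mathbb E_s\operatorname{Var}_{y_b}\varphi(u(s,y_b))\le9\delta_bV.$$

If $20\theta\delta_b\ge1$, then $b\in F$ surely and the increment is nonpositive. Otherwise put $p=20\theta\delta_b<1$. Then $|\theta\xi|\le1/10$ and $\theta V\le1/20$, so
$$\mathbb Ee^{\theta(\Psi_b-\Psi_{b+1})}\le(1-p)(1+9\theta^2\delta_bV)+p\Bigl(1-\frac{\theta V}2\Bigr)\le1-\theta^2\delta_bV\le1.\qquad∎$$

### B.2 Best-first Search Is Ordered

Fix an index $G$ and a budget $h$. For $z\in\mathbb R^n$, consider best-first search in which points are preferred according to $(\operatorname{lev}(x),z_x)$, with ties broken by label. Its state is the set $K$ of expanded vertices, initially $\{o\}$. The discovered set is the out-neighborhood $N(K)$, and the *frontier* is $N(K)\setminus K$. The search adds the best frontier point to $K$ as long as the frontier is nonempty and
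$$|K|\le h\qquad\text{and}\qquad|N(K)|\le\eta n. \tag{3}$$

Let $f_{G,t}(z)=1$ if some state of this run has $t\in N(K)$ and $|N(K)|\le\eta n$, and let it be $0$ otherwise. The discovered sets are nested, so
$$\sum_{t\in[n]}f_{G,t}(z)\le\eta n\qquad\text{for every }z. \tag{4}$$
By (2), the true search for $t$ agrees with the run for $z=Z_t$ until $t$ is discovered. Thus, on $\mathcal G$, the index finds $t$ in $h$ hops exactly when $f_{G,t}(Z_t)=1$.

We now regard the entries of $z$ in block $b$ as a single coordinate $z_b$. Let $I_b(z)=1$ if the run expands a point of block $b$, and $0$ otherwise.

**Lemma B.1.** *Every $f_{G,t}$ is ordered with indicators $I_b$, and $\sum_bI_b\le h$.*

*Proof.* The run makes at most $h$ hops, which bounds the sum. Comparisons between different blocks do not depend on $z$. So if the run expands no point of block $b$, changing $z_b$ leaves the run unchanged.

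It remains to show that $I_b$ depends only on $z_{<b}$. Consider the run without the stopping conditions (3). Call a state *closed* if its frontier has no point in a block numbered higher than $b$. From any state $K$, the run expands only points of such blocks until it reaches a closed state. That state is the smallest closed superset of $K$, so it does not depend on $z$.

In a closed state whose frontier has no point of block $b$, the next choice depends only on $z_{<b}$. By induction, $z_{<b}$ determines the sequence of closed states up to and including the first one, $K^*$, whose frontier meets block $b$. It also determines whether $K^*$ exists.

The first expansion in block $b$ takes place at $K^*$. Both quantities in (3) are nondecreasing along the run. Hence $I_b=1$ exactly when $K^*$ exists and satisfies (3). ∎

### B.3 Every Index Depends on a Few Blocks

Let $\theta=4D\ln n/\eta$.

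**Lemma B.2.** *In the independent model, the following holds with probability at least $1-n^{-Dn}$. Every index $G$ with at most $Dn$ edges has a set $F(G)$ of at most $60\theta h$ blocks such that*
$$\sum_{t\in[n]}f_{G,t}^{F(G)}(Z_t)\le12\eta n.$$

*Proof.* Fix $G$ and draw $F$ as in Lemma 4.4. The indicators $I_b$ do not depend on $t$, so neither does the distribution of $F$. By Lemma B.1, $\mathbb E|F|\le20\theta h$.

Let $g_t(z)=\mathbb E_Ff_{G,t}^F(z)$. Jensen's inequality and Lemma 4.4 give $\mathbb Ee^{\theta g_t}\le e^{2\theta\mathbb Ef_{G,t}}$. By Lemma A.2 and (4),
$$\mathbb E\exp\Bigl(\frac\theta2\sum_tg_t(Z_t)\Bigr)\le e^{\theta\eta n}.$$
So $\sum_tg_t(Z_t)>4\eta n$ with probability at most $e^{-\theta\eta n}=n^{-4Dn}$. There are at most $n^{3Dn}$ possible edge sets. With the claimed probability, therefore, $\sum_tg_t(Z_t)\le4\eta n$ for all $G$ simultaneously.

Fix such a $Z$ and any $G$. By Markov's inequality, a random $F$ violates each of the two required bounds with probability at most $1/3$. Some $F$ satisfies both. ∎

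### B.4 Proof of Theorem 4.2

Fix $D$, $h$ and $\sigma$. All failure probabilities below are $e^{-\Omega(n)}$, so a union bound covers the at most $n^3$ choices of these parameters. Put
$$m=60\theta h\beta+\sigma=O\bigl(D(h+\sigma)\log^2n\bigr),\qquad R=\Bigl\lfloor\frac n{2m}\Bigr\rfloor,\qquad \Delta=\frac{Rn}{1600\ln n}.$$
The hypothesis of the theorem gives $R\ge1200D\ln n$.

**The adversary.** There are $R$ rounds. In round $i$, let $G_i$ be the current index and let $F_i=F(G_i)$. The adversary deletes all live points in the blocks of $F_i$, followed by $\sigma$ arbitrary live points. It makes at most $Rm\le n/2$ deletions. By the delay condition, no index $G_j$ with $j>i$ contains a point from the blocks of $F_i$.

**A fixed history.** Call a sequence $(G_1,F_1,\dots,G_R,F_R)$ a *cheap history* if:

- $G_1$ has at most $Dn$ edges;
- consecutive indexes differ in at most $\Delta$ edges in total;
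- for all $j>i$, no edge of $G_j$ touches a block of $F_i$.

This definition does not involve $Z$. Fix a cheap history and define
$$W_t(z)=\prod_{i=1}^R\exp\bigl(f_{G_i,t}(z)-2f_{G_i,t}^{F_i}(z)\bigr).$$

Only the first factor depends on the coordinates in $F_1$. Since $e^x\le1+2x$ on $[0,1]$, its average over those coordinates is at most
$$\bigl(1+2f_{G_1,t}^{F_1}\bigr)\exp\bigl(-2f_{G_1,t}^{F_1}\bigr)\le1.$$
Dropping this factor and repeating the argument with $F_2,\dots,F_R$ shows that $\mathbb EW_t\le1$. By Lemma A.2 and Markov's inequality, the event
$$\sum_{i=1}^R\sum_{t\in[n]}\bigl(f_{G_i,t}(Z_t)-2f_{G_i,t}^{F_i}(Z_t)\bigr)\ge\frac{Rn}{40} \tag{5}$$
has probability at most $e^{-Rn/80}$.

**All histories.** A cheap history is specified by $G_1$, by at most $\Delta$ triples (round, tail, head), and by the sets $F_i$. The number of cheap histories is therefore at most
$$n^{3Dn}\cdot n^{4\Delta}\cdot2^{MR}\le e^{3Rn/400},$$
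since each factor is at most $e^{Rn/400}$. With probability at least $1-e^{-Rn/200}$, no cheap history satisfies (5).

Fix a $Z$ with this property for which $\mathcal G$ and Lemma B.2 also hold. Suppose each $G_i$ produced against the adversary finds at least 10% of the live points. Then each round contributes at least $n/20-24\eta n\ge n/40$ to the left side of (5). The history is therefore not cheap, and the number of edge changes exceeds
$$\Delta=\Omega\Bigl(\frac{n^2}{D(h+\sigma)\log^3n}\Bigr).\qquad∎$$

## C Missing Proofs

### C.1 Proof of Theorem 4.1

Say that a pair $(x,x')$ *splits* a set $T$ if $Z_{tx}>Z_{tx'}$ holds for between one third and two thirds of the points $t\in T$.

**Lemma C.1.** *In either dataset, the following holds with probability $1-o(1)$. For any $a$ disjoint pairs and any set $T$ of at least $2a$ other points, one of the pairs splits $T$.*

*Proof.* Fix the pairs and $T$, and let $m=|T|$. In the independent model, Lemma A.1 bounds the probability that all the pairs fail by
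$$(2e^{-m/18})^a\le e^{-am/20}\le n^{-5m}.$$
The relevant entries form a $2a$-degenerate graph on $m+2a\le2m$ vertices. By Lemma A.3, the probability of failure together with $\mathcal G$ in $P_{\rm lo}$ is at most $2^{2m}n^{-5m}$. There are at most $n^{2m}$ choices of the pairs and $T$. Summing over $m\ge2a$ completes the proof. ∎

Assume Lemma C.1 and $\mathcal G$, and let $|S|\ge n/10$. Call a block *usable* if it contains at least $2a=\beta/20$ points of $S$. The other blocks contain at most $(n+\beta)/20$ points of $S$ in total, so there are at least $n/(21\beta)$ usable blocks.

We build a tree in breadth-first order. Each node $v$ has a target set $T_v$, and the root is $o$ with $T_o=S$.

- If $|T_v|\le400\beta$, give $v$ an edge to every point of $T_v\setminus\{v\}$.
- Otherwise, take the next unused usable block and form $a$ disjoint pairs from its points in $S$. Choose a pair $(x,x')$ that splits the part of $T_v$ outside these $2a$ points. Give $v$ edges to $x$ and $x'$, and pass each target to the closer of the two.

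After finishing each depth, discard the unused blocks of the current level. Children then lie on a strictly higher level than their parent.

Each child receives at least $(|T_v|-2a)/3\ge|T_v|/4$ targets. The depth is therefore at most $4\ln n$. Every leaf created by a split has more than $100\beta$ targets, so there are at most $n/(100\beta)$ splits. No block is discarded in $P_{\rm hi}$, and at most $4\ln n\cdot\lceil M/L\rceil\le n/(90\beta)$ are discarded in $P_{\rm lo}$. Thus the usable blocks do not run out.

No point is used as a tree node twice, and there are at most $|S|+n/(50\beta)\le2|S|$ edges. By (2), greedy search for $t$ follows the nodes whose target sets contain $t$ until it discovers $t$. It makes at most $8\ln n+400\beta=O(\log n)$ evaluations. ∎

### C.2 Proof of Theorem 4.5

Let $\gamma=1/4000$. Take the largest $w=2^k$ such that $\ell=9wk$ satisfies $2(\ell+1)\le h/2$. Then $w=\Theta(h/\log h)$.

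A *position* is a pair $(j,s)$ with $0\le j\le\ell$ and $s\in\{0,1\}^k$. The number of positions is $N=(\ell+1)w=O(h^2/\log h)$. Since $h\le c\sqrt n$ with $c$ small,
$$N\le\frac n{100\beta},\qquad2N\le\gamma n,\qquad n^{2N}2^N\le e^{\gamma^2n}. \tag{6}$$

**The router.** A *placement* assigns distinct blocks to the positions, with higher blocks for larger $j$. It also chooses two points $x_{j,s}^0$ and $x_{j,s}^1$ from each assigned block. For $j<\ell$, the point $x_{j,s}^\epsilon$ has edges to both points at position $(j+1,s_2\cdots s_k\epsilon)$.

A query $t$ outside the placement and a start $s$ determine a *walk*. It begins at $(0,s)$, takes the point at the current position with the larger $Z_{tx}$, and follows that point's edges. By (2), this is the route of greedy search when the entry points are the two points at $(0,s)$.

For a fixed placement, these choices are independent fair bits over all positions and all $t$ outside the placement. This has two consequences.

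1. A walk from a uniformly random start is uniform in every layer. So for each set $J$ of at most $\gamma w$ positions, there is a start $s(J)$ whose walk meets $J$ with probability at most $\gamma$. This start depends only on $J$, and $(0,s(J))\notin J$.
2. Two walks for the same query use distinct bits until they meet, and coincide afterward. Two independent walks occupy the same position after $k$ steps with probability $1/w$. Hence two walks that have not yet met do so in the next $k$ steps with probability at least $1/w$. They never meet with probability at most $(1-1/w)^{9w}\le\gamma$.

Call $t$ *lost for $J$* if its walk from $s(J)$ meets $J$ or never meets its walk from $0^k$. This has probability at most $2\gamma$, independently for the points $t$ outside the placement. By Lemma A.1, more than $3\gamma n$ points are lost with probability at most $e^{-2\gamma^2n}$.

By (6), a union bound applies to all placements, all sets $J$ and all $w$. We may thus assume that at most $3\gamma n$ points are lost in every case. We also assume Lemma C.1 and $\mathcal G$.

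**Building the index.** Choose a placement among the live points of the first $N$ usable blocks. For each point $v$ in the last layer, let $T_v$ consist of the live points outside the placement whose walk from $0^k$ ends at $v$. Build the tree of Section C.1 below each $v$, using the later usable blocks. The target sets are disjoint, so the trees need at most $n/(100\beta)$ blocks in total, and these are available. Set $J=\emptyset$ and connect $o$ to the two points at $(0,s(J))$. The index has at most $2n$ edges.

**Deleting a point $p$.**

1. Remove $p$ and its edges.
2. If $p$ belongs to the placement, add its position to $J$. If it is a node of a tree below the last layer, add the position of that tree's root to $J$.
3. Redirect the edges of $o$ to the two points at $(0,s(J))$.
4. After every $\lfloor\gamma w\rfloor$ deletions, rebuild.

Here $\lfloor\gamma w\rfloor\ge1$ because $n$ is large. Each phase between rebuilds costs $O(n)$ edge changes, so the total is $O(n^2/w)=O(n^2\log n/h)$.

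Let $t$ be a live point outside the placement that is not lost for the current $J$. Its walk avoids $J$ and ends at the root of the tree that stores it. No node of that tree has been deleted. Greedy search therefore finds $t$ with at most $2(\ell+1)+O(\log n)\le h$ evaluations. At most $3\gamma n+2N\le n/1000$ points are excluded, which is at most 1% of the live points. ∎

### C.3 Proof of Theorem 5.1

Let
$$R=1000B,\qquad\alpha=\frac\eta{RLQ},\qquad\Delta=\frac{Rn}{1600\ln n}.$$
In each round, the adversary deletes every point evaluated by more than $\alpha n$ of that round's searches. There are at most $Q/\alpha$ such points. It plays $\lfloor\eta n/(2R^2LQ^2)\rfloor\ge1$ consecutive *windows* of $R$ rounds each, and so makes at most $n/2$ deletions.

We show that, with probability $1-o(1)$, every window in which all rounds have recall at least 10% contains more than $\Delta$ bit flips. Multiplying by the number of windows then gives the theorem.

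**A fixed history.** A *history* of a window lists the index and the live set $S_i$ in each round $i$, where $S_1\supseteq\dots\supseteq S_R$. It is *cheap* if consecutive indexes differ in at most $\Delta$ bits in total.

Fix a cheap history. We first work in the independent model, answering each evaluation with the squared distance given by (1). On impossible answers, extend the search arbitrarily within its budget. Stop the search for $t$ when it asks for $t$.

For $t\in S_i$, let $J_{i,t}$ consist of $t$ and the points of $S_i$ evaluated for $t$ in earlier rounds of the window. Let $H_{i,t}=1$ if the search for $t$ in round $i$ asks for a point of $J_{i,t}$, and $0$ otherwise. In particular, $H_{i,t}=1$ whenever $t$ is found.

For each level $j$, imagine running the round-$i$ search with answers (1) computed from the radius of level $j$ and a fresh Gaussian row. Let $\delta_i(x)$ be the sum over $j$ of the probability that this run evaluates $x$. Then
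$$\sum_x\delta_i(x)\le LQ. \tag{7}$$

Condition on the earlier searches for $t$ in the window. The entries of $Z_t$ that they have not read are still independent Gaussians. Until it first asks for a point of $J_{i,t}$, the new search is therefore distributed as the imagined run for the level of $t$. The conditional probability that $H_{i,t}=1$ is thus at most $\delta_i(J_{i,t}):=\sum_{x\in J_{i,t}}\delta_i(x)$. Using $e^x\le1+2x$ on $[0,1]$ in each round gives
$$\mathbb E\exp\sum_{i:\,t\in S_i}\bigl(H_{i,t}-2\delta_i(J_{i,t})\bigr)\le1.$$
By Lemma A.2 and Markov's inequality, the event
$$\sum_{i=1}^R\sum_{t\in S_i}\bigl(H_{i,t}-2\delta_i(J_{i,t})\bigr)\ge\frac{Rn}{40} \tag{8}$$
has probability at most $e^{-Rn/80}$ in the independent model.

**Passing to low dimension.** Fix the random choices of the searches, and let $H$ be the graph of the entries of $Z$ that they read. At most $RQ$ entries are read for each query. Every subgraph of $H$ therefore has average degree at most $2RQ$, so $H$ is $2RQ$-degenerate.

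For a fixed graph $H_0$, the event that $H=H_0$ and (8) holds is determined by the entries on $H_0$. Apply Lemma A.3, sum over $H_0$, and average over the random choices. In $P_{\rm lo}$, the events (8) and $\mathcal G$ hold together with probability at most $2^ne^{-Rn/80}$.

**All histories.** There are at most $2^{Bn}(R+1)^nn^{4\Delta}$ cheap histories. Each of $2^{(B+1)n}$, $(R+1)^n$ and $n^{4\Delta}$ is at most $e^{Rn/400}$. Take a union bound over these histories and over the at most $n$ windows. With probability $1-o(1)$, no cheap history satisfies (8) in any window.

Now consider the actual history of a window. A point of $S_i$ was evaluated by at most $\alpha n$ searches in each earlier round, since otherwise it would have been deleted. It therefore belongs to $J_{i,t}$ for at most $1+R\alpha n$ values of $t$. By (7),
$$\sum_{t\in S_i}\delta_i(J_{i,t})\le LQ(1+R\alpha n)\le2\eta n.$$
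If every round has recall at least 10%, each round contributes at least $n/20-4\eta n\ge n/40$ to the left side of (8). The history is then not cheap, so the window contains more than $\Delta$ bit flips. ∎
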